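# Robust Interaction with a Random User: Logarithmically Many Questions on Every Dataset of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive query looks for a user's favorite among $n$ points by showing two points at a time, and it has to cope with wrong answers. With $d\ge3$ real-valued attributes, serving every user can take a linear number of questions. We show that, on every dataset, a logarithmic number serves all but a small constant fraction of users.

We assume that $d$ and the error rate $\theta<1/2$ are fixed, and that the user's linear utility vector is uniform on a known convex region. Let $\delta\le1/4$ be the failure probability and let $m=\delta^{-(d-2)/2}$.

1. Under random errors and for $d\ge3$, the optimal expected number of questions for the exact top-1 point, on the worst dataset, is $\Theta(\log n+m)$ if $m\le n$ and $\Theta(n\log(2m/n))$ otherwise. Our algorithm recovers the entire ranking.
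2. A variant succeeds with probability $1-\delta$ for every user in the region who has no ties. For $\delta\le1/\log n$, its average cost on each dataset is within a constant factor and an additive $O(\log n)$ of the best algorithm with that guarantee.
3. Under persistent errors that are independent across pairs, $O(m\log(n/\delta))$ questions give a list of $\delta^{-O(1)}$ rankings that contains the user's exact ranking with probability $1-\delta$.

The hidden constants depend on $d$ and $\theta$.

## 1 INTRODUCTION

A tenant browsing apartments can seldom put weights on rent, size and commuting time, but can usually say which of two apartments is better. Interactive queries use such comparisons to find the best point under an unknown linear utility function [20]. The paper *Robust Interaction* [19] asks how many comparisons are needed when each answer may be wrong.

For $d\ge3$, that paper alternates a Conjecture Phase, which proposes a point, with a Verification Phase, which checks it. For fixed $d$ and $\theta$, its algorithm Verify-Space has the bound
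$$O\big(\log n\,(\mathit{conj}+\log\log n+\log(1/\delta))\big).$$
The analysis treats the utility vector as uniformly distributed. The term $\mathit{conj}$, the cost of one error-free search, depends on the dataset and may be linear in $n$. The bound therefore does not show that interaction beats a scan of the data. The paper also leaves persistent errors, where asking again does not help, to future work.

We determine the optimal number of questions for a uniformly distributed user, with no assumption on the data. The utility vectors that induce one ranking form a convex cell, and the difficulty is that a cell may have $n-1$ facets. However, a constant number of those facets already bound a region, which we call a *shell*, whose volume exceeds that of the cell by at most 1%. Since the cells partition the utility space, 99% of users lie in no shell but their own. For these users, every wrong conjecture is contradicted by one of a constant number of comparisons, and this is enough to drive a noisy binary search.

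**Contributions.** All results are for fixed $d$ and $\theta$, with costs averaged over a uniform user.

- For random errors and $d\ge3$, we give matching upper and lower bounds for all $n$ and all $\delta\le1/4$ (Theorems 1 and 3). At constant confidence the answer is $\Theta(\log n)$. As long as $\delta^{-(d-2)/2}\le n$, the price of confidence is polynomial in $1/\delta$.
- We give an algorithm that meets the confidence requirement for each user separately. For $\delta\le1/\log n$, it is optimal on each dataset up to a constant factor and an additive $O(\log n)$ (Theorems 2 and 4).
- For independent persistent errors and constant confidence, $O(\log n)$ questions reduce any dataset to a constant number of points that include the exact top-1 point (Theorem 5).

**Organization.** Section 2 defines the problem and states the lower bounds. Section 3 discusses earlier work. Sections 4 and 5 treat random and persistent errors, and Section 6 concludes. Appendix A has the complete proofs.

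## 2 PROBLEM DEFINITION

The input is a set $D$ of $n\ge2$ distinct points in $[0,1]^d$ and a parameter $\delta\in(0,1/4]$. We fix $d\ge2$ and $\theta\in(0,1/2)$. All hidden constants depend only on $d$ and $\theta$. We write $\log$ for $\log_2$ and set
$$k=d-1,\qquad \rho=\frac{\theta}{1-\theta},\qquad m=\delta^{-(d-2)/2}.$$

### 2.1 Terminologies

The utility space is $U=\{u\in\mathbb R_+^d:\sum_iu[i]=1\}$, and the utility of a point $p$ is $u\cdot p$. We are given a closed convex set $K\subseteq U$ of positive $k$-dimensional volume, for example $K=U$. Let $\pi$ be the uniform probability measure on $K$.

Let $G$ be a set of pairs of points. A *$G$-cell* is a maximal set of vectors in the relative interior of $K$ that order each pair of $G$ in the same strict way. It is open and convex. When $G$ contains all pairs, we simply say *cell*. A cell determines a ranking of $D$, and hence a top-1 point.

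A *user* is a vector $u$ that lies in some cell, denoted $R^*$. The remaining vectors have measure zero. Since $t$ hyperplanes cut $\mathbb R^k$ into at most $(t+1)^k$ regions, the number $N$ of cells is at most $n^{2k}$.

### 2.2 Handling Errors

Each question shows two points of $D$.

- Under *random errors*, each answer is wrong with probability at most $\theta$, conditional on $u$ and on everything that has happened so far.
- Under *persistent errors*, each pair has one fixed answer. Given $u$, these answers are independent, and each is wrong with probability at most $\theta$.

The *cost* of an algorithm is its expected number of questions when $u\sim\pi$. It is *$\delta$-correct on average* if it returns the top-1 point with probability at least $1-\delta$ when $u\sim\pi$. It is *$\delta$-correct for every user* if this holds for each fixed user.

### 2.3 Lower Bounds

Both lower bounds hold when each answer is wrong independently with probability exactly $\theta$. Define
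$$V(n,\delta)=\begin{cases}m&\text{if }m\le n,\\ n\log(2m/n)&\text{if }m>n.\end{cases}$$

**Theorem 1.** *Fix $d\ge3$. For all $K$, $n$ and $\delta$, there is a dataset of $n$ points on which every algorithm that is $\delta$-correct on average under random errors has cost $\Omega(\log n+V(n,\delta))$.*

*Proof sketch.* A ball in $K$ has $M$ disjoint caps of total measure $\Omega(M^{-2/(d-2)})$. We give each cap its own top-1 point, so that any one question tests at most one cap. See Appendix A.2. □

The second bound applies to every dataset. For a cell $R$, let $F(R)$ be the minimum of $\sum_ey_e$ over nonnegative weights $y_e$ on the pairs, subject to
$$\sum_{e:\ R\text{ and }R'\text{ disagree on }e}y_e\ \ge\ 1$$
for every cell $R'$ with a different top-1 point. This is a fractional certificate size, as in [1]. Giving weight 1 to each pair that contains the top-1 point shows that $F(R)\le n-1$. Put $F(D)=\sum_R\pi(R)F(R)$.

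**Theorem 2.** *On every dataset $D$, an algorithm that is $\delta$-correct for every user under random errors has cost $\Omega(F(D)\log(1/\delta))$.*

*Proof sketch.* After scaling, the expected numbers of times the pairs are asked form a feasible $y$. See Appendix A.3. □

## 3 RELATED WORK

For $d=2$ the problem is a binary search [20], which takes $O(\log(n/\delta))$ noisy questions [10]. This is below the lower bound that [19] states for $d=2$, so we do not rely on that bound.

In higher dimensions, Kane et al. [14] use geometrically separated scales to prove linear lower bounds for comparison queries. Theorem 1 borrows this device. Their inference method gives bounds logarithmic in $n$ for exact search when the data have bounded precision [7], and for approximate search on arbitrary data [21]. Our bounds are for exact search and do not involve the precision.

Jamieson and Nowak [13] learn a ranking that is uniform among the realizable rankings, and they obtain approximate rankings under persistent errors. Bodini [3] has recently refuted the $O(d\log n)$ bound stated for their error-free algorithm. Their prior gives every cell the same probability, while ours weights cells by volume. Chen and Wong [5] give best-point algorithms for both kinds of error. For general priors, greedy methods approximate the optimal cost within factors logarithmic in the inverse of the smallest prior probability [8, 11].

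We know of no earlier $O(\log n)$ bound for exact search by a uniform user on every real-valued dataset with $d\ge3$. Nor do we know of one that achieves a constant list size under persistent errors.

Several of our tools are known:

- Approximating a polytope by a few of its own facets was studied by Reisner, Schütt and Werner [18]. We derive the version we need from Bronshtein and Ivanov [4].
- Multiplicative weights are standard in noisy search [9, 17], and weighted centerpoints are used to learn linear rankings in [2].
- Lemma 5 uses a deletion argument in the style of Clarkson and Shor [6] and Haussler [12].

## 4 ALGORITHM FOR RANDOM ERRORS

### 4.1 Preliminaries

**Lemma 1.** *For every set of pairs $G$, every $G$-cell $Q$ and every $\gamma\in(0,1]$, there is $S\subseteq G$ of size $O(\gamma^{-(d-2)/2})$ such that the $S$-cell containing $Q$ has measure at most $(1+\gamma)\pi(Q)$.*

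The proof is in Appendix A.4. We fix one such set $S(Q,\gamma)$ and call its $S$-cell the *$\gamma$-shell* of $Q$. Let $\widehat Q$ denote the 1-shell, and let $s=O(1)$ bound $|S(Q,1)|$. Summing over the $G$-cells gives
$$\sum_Q\pi\big((\gamma\text{-shell of }Q)\setminus Q\big)\le\gamma.\tag{1}$$

Our algorithms keep a nonnegative weight $w(R)$ for each cell. A cell $R$ is *central* if, for every pair $e$, the cells that agree with $R$ on $e$ carry at least $1/d$ of the total weight.

The operation Ask$(S)$ asks each pair of $S$ once. After each answer, it multiplies by $\sqrt\rho$ the weight of every cell that contradicts the answer. When $w(R^*)>0$, define
$$Z=\sum_R\frac{w(R)}{w(R^*)}\ \ge\ 1,\qquad \alpha=\frac{1-2\sqrt{\theta(1-\theta)}}{d}.$$

**Lemma 2.** *A central cell exists. Ask$(S)$ does not increase $Z$ in expectation. If $u$ disagrees with a central cell on some pair of $S$, then the expected new value is at most $(1-\alpha)Z$.*

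*Proof.* Place each cell's weight at a point of that cell. By the centerpoint theorem [16], there is a point $c$ in the convex hull of these points such that every closed halfspace containing $c$ has at least $1/(k+1)=1/d$ of the weight. Any cell whose closure contains $c$ is central.

An answer on $e$ leaves $w(R)/w(R^*)$ unchanged if $R$ agrees with $u$ on $e$. Otherwise it multiplies this ratio by a factor whose conditional mean is at most
$$(1-\theta)\sqrt\rho+\theta/\sqrt\rho=2\sqrt{\theta(1-\theta)}<1.$$
If $u$ disagrees with a central cell on $e$, the second case covers at least $1/d$ of the weight present at the start of the operation. □

### 4.2 Checking Subroutine

Let $L\ge2$ be an integer chosen later. For a conjectured cell $R$, a pair $e$ and an integer *target* $r\ge1$, Check$(e,r)$ asks $e$ repeatedly. A counter starts at 0. It rises by 1 when the answer agrees with $R$ and falls by 1 otherwise. The check *passes* when the counter reaches $r$ and raises an *alarm* when it reaches $-L$.

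**Lemma 3.** *If $u$ agrees with $R$ on $e$, an alarm has probability at most $\rho^L$, and the expected length is at most $r/(1-2\theta)$. Otherwise, passing has probability at most $\rho^r$, and the expected length is at most $L/(1-2\theta)$.*

*Proof.* Let $X_t$ be the counter after $t$ answers. In the first case $\rho^{X_t}$ is a supermartingale and $X_t-(1-2\theta)t$ is a submartingale. Optional stopping gives both bounds. For the second case, replace $X_t$ by $-X_t$. □

### 4.3 Shell-Search

Each cell $R$ has a *checklist* of entries $(e,r)$, specified in Section 4.4. The entries may be random, but the sum $b(R)$ of their targets is fixed.

**Algorithm 1 (Shell-Search).** Give every cell weight 1, and repeat the following iteration.

1. Choose a central cell $R$.
2. *Conjecture Phase.* With probability $1-1/L$, run Ask$(S(R,1))$.
3. *Verification Phase.* Otherwise, run Check$(e,L)$ for each $e\in S(R,1)$, and then Check$(e,r)$ for each entry of the checklist. Stop at the first alarm.
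   - If all checks pass, return $R$.
   - If $e$ raises an alarm, set to zero the weight of every cell that agrees with $R$ on $e$. If no weight remains, return any cell.

A *mishap* is either an alarm on a pair where $u$ agrees with $R$, or a passed check in the $S(R,1)$ part on a pair where $u$ disagrees with $R$.

**Lemma 4.** *Suppose $b(R)\le(n/\delta)^{O(1)}$ for all $R$. There is $L=O(\log(n/\delta))$ such that, for every user:*

*(a) each cell is verified at most once;*

*(b) the probability of a mishap is at most $\delta/2$;*

*(c) the expected number of verifications started before any mishap is at most $1+(\ln N)/\alpha$.*

*Moreover, the cost of Shell-Search is $O\big(\log(n/\delta)+\sum_R\pi(R)b(R)\big)$.*

*Proof sketch.* Lemma 2 limits the number of iterations with $u\notin\widehat R$. Unless there is a mishap, the checklist of $R$ is reached only if $u\in\widehat R$, and this has probability at most $2\pi(R)$. See Appendix A.5. □

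### 4.4 Verification Phase

**Layered checklist** (for $d\ge3$). This checklist uses ever tighter shells. Tighter shells need more pairs, but they exclude fewer users, so their pairs can have smaller targets.

Let $J=\lceil\log(4/\delta)\rceil$. Let $I$ be the least $j\ge1$ with $2^{j(d-2)/2}\ge n$, or $J$ if that is smaller. Put $S_j=S(R,2^{-j})$ for $0\le j\le I$. If $I<J$, replace $S_I$ by the $n-1$ pairs that are adjacent in the ranking of $R$. For $1\le j\le I$, list each pair of $S_j$ with target
$$r_j=\lceil(J-j+1)\log_{1/\rho}4\rceil.$$

**Theorem 3.** *Fix $d\ge3$ and assume random errors. On every dataset, Shell-Search with layered checklists returns the exact ranking of a user $u\sim\pi$ with probability at least $1-\delta$. Its cost is $O(\log n+V(n,\delta))$.*

*Proof sketch.* Both the error and the cost are geometric sums over $j$. See Appendix A.6. □

By Theorem 1, this cost is optimal, even if only the top-1 point is required.

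**Sampled checklist.** Let $y$ attain $F(R)$, and put $\ell=\ln\big(2(1+(\ln N)/\alpha)/\delta\big)$. When $R$ is verified, draw $\lceil F(R)\ell/(1-\rho)\rceil$ pairs independently from the distribution $y/F(R)$, each with target 1. The checklist is empty if $F(R)=0$.

**Theorem 4.** *Fix $d\ge2$ and assume random errors. On every dataset $D$, there is an algorithm that is $\delta$-correct for every user and has cost*
$$O\Big(\log n+F(D)\log\frac{\log n}{\delta}\Big).$$
*For $\delta\le1/\log n$ this is $O(\log n+\mathrm{OPT})$, where $\mathrm{OPT}$ is the optimal cost on $D$ among algorithms that are $\delta$-correct for every user.*

*Proof sketch.* Use Shell-Search with sampled checklists. Each verification accepts a wrong point with probability at most $e^{-\ell}$. See Appendix A.7. □

With unit-cost real arithmetic, this algorithm takes expected time polynomial in $n$ and $\log(1/\delta)$. Cells, central cells and 1-shells can be found by enumeration, and $y$ solves a linear program with 0/1 coefficients.

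## 5 ALGORITHM FOR PERSISTENT ERRORS

Under persistent errors, no algorithm can always name a single point with high confidence. With two equally likely winners, its only evidence may be wrong with probability $\theta$. We therefore return a list.

### 5.1 Preliminaries

To avoid repeating a question, we split the pairs at random into groups and use each group once. A group locates $u$ only up to one of its own cells. The next lemma shows that such a cell usually exceeds the true cell in measure by a factor that does not depend on $n$.

**Lemma 5.** *There is a constant $C=C(d)$ with the following property. Let $G$ contain each pair independently with probability $\sigma\in(0,1)$. Let $u\sim\pi$ be independent of $G$, and let $Q$ be its $G$-cell. For every $\gamma\in(0,1/2]$, with probability at least $1-\gamma$,*
$$\pi(R^*)\ge(\gamma\sigma)^C\,\pi(Q).$$

The proof is in Appendix A.8.

### 5.2 Shell-List

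A *stage* has parameters $(\gamma,T)$ and owns $T$ groups $G_1,\dots,G_T$. Before the interaction, each pair independently joins at most one group among all stages. It joins a given group of a $(\gamma,T)$ stage with probability $\gamma/T$.

**Algorithm 2 (one stage).** The input is a probability distribution $w$ on the cells.

1. For $t=1,\dots,T$, choose a central cell, let $Q_t$ be the $G_t$-cell containing it, and run Ask$(S(Q_t,\gamma))$.
2. Output the probability distribution
$$w'(R)=\frac1T\sum_{t=1}^T\frac{\pi(R\cap Q_t)}{\pi(Q_t)}.$$

**Lemma 6.** *Let $\gamma\le1/2$ and $T\ge(4/\alpha)\ln(Z_0/\gamma)$, and put $Z_1=2(T/\gamma^2)^C$. For $u\sim\pi$, the probability that $w(R^*)\ge1/Z_0$ and $w'(R^*)<1/Z_1$ is at most $9\gamma$.*

The proof is in Appendix A.9. For fixed $\gamma$, a stage thus reduces the uncertainty from $Z_0$ to a power of $\log Z_0$. Shell-List starts from equal weights, runs a sequence of stages, and returns the cells whose final weight is large.

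**Theorem 5.** *Fix $d\ge2$ and assume independent persistent errors. On every dataset, Shell-List asks $O(m\log(n/\delta))$ questions, none of them twice, and returns at most $\delta^{-O(1)}$ rankings. For $u\sim\pi$, the user's exact ranking is among them with probability at least $1-\delta$.*

*Proof sketch.* The first stage dominates the cost and leaves uncertainty polylogarithmic in $n$. The later stages remove the remaining dependence on $n$. See Appendix A.10. □

The top points of these rankings form the promised shortlist.

## 6 CONCLUSION

In fixed dimension and at constant confidence, a uniformly random user can be served with $O(\log n)$ questions on any dataset. Under random errors this gives the exact ranking, and under independent persistent errors it gives a list of constant size containing that ranking. For random errors and $d\ge3$ we also found the optimal dependence on the confidence.

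The constants in our proofs grow at least exponentially with $d$, and we have not evaluated the algorithms experimentally. We do not know the optimal dependence on $\delta$ under persistent errors.

## A RELATED PROOFS

### A.1 Cited Results

Let $B$ be the closed unit ball in $\mathbb R^k$.

**John's theorem** [16]. Every convex body in $\mathbb R^k$ has an affine image $P$ with $B\subseteq P\subseteq kB$.

**Polytope approximation** [4]. For a convex body $P\subseteq B$ and $\eta\in(0,1)$, there is a polytope $P'\subseteq P$ with $O(\eta^{-(k-1)/2})$ vertices such that $P\subseteq P'+\eta B$. (Projecting its vertices onto $P$ makes any approximating polytope inscribed. The case $k=1$ is trivial.)

**Change of measure** [15, Lemma 1]. Suppose each answer is wrong independently with probability $\theta$, and put $\kappa=(1-2\theta)\ln(1/\rho)$. Consider an algorithm that stops almost surely, and two cells $R,R'$. Let $t$ be the expected number of questions it asks a user in $R$ about pairs on which $R$ and $R'$ disagree. For any event $E$ concerning the output,
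$$\kappa t\ \ge\ \mathrm{kl}\big(P_R(E),P_{R'}(E)\big)\ \ge\ P_R(E)\ln\frac1{P_{R'}(E)}-\ln2.\tag{2}$$
Here $\mathrm{kl}$ is the binary relative entropy. The second inequality holds because binary entropy is at most $\ln2$.

### A.2 Proof of Theorem 1

Any distinct affine functions $f_i$ on $U$ can serve as utilities. Set $p_i[j]=1/2+\eta f_i(z_j)$, where $z_j$ is the $j$-th vertex of $U$ and $\eta>0$ is small. Then $p_i\in[0,1]^d$ and $u\cdot p_i=1/2+\eta f_i(u)$. We give one dataset for each term of the bound and take the harder of the two.

**The term $\log n$.** Let $x_1<\dots<x_{n-1}$ divide the distribution of $u[1]$ into $n$ equal parts. Put $f_i(u)=\sum_{j<i}(u[1]-x_j)$. Each point is then the top-1 point with probability $1/n$.

Let $t$ be the cost. An output made without questions succeeds with probability at most $1/2$, so $t\ge1/4$. By Markov's inequality, the algorithm succeeds within $4t$ questions with probability at least $1/2$. For fixed coins, at most $2^{4t}$ outputs are reachable within $4t$ questions. Hence $2^{4t}/n\ge1/2$, and $t=\Omega(\log n)$.

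**The term $V$.** We may assume that $\delta$ is below a small constant, since otherwise $V=O(1)$. Choose coordinates with $B\subseteq K\subseteq kB$, and let $1\le M\le n-1$.

A maximal packing of the sphere gives unit vectors $v_1,\dots,v_M$ at pairwise angles greater than $2\varphi$, where $\varphi=c_1M^{-1/(k-1)}$ and $c_1\in(0,1)$ is a constant. Put $g_i(x)=v_i\cdot x-\cos\varphi$.

The caps $\{x\in B:g_i(x)>0\}$ are disjoint. Each contains a cone of base radius $\sin\varphi$ and height $1-\cos\varphi$, so it has measure $\Omega(\varphi^{k+1})$. The part of $B$ where all $g_i$ are negative contains $B/2$, so it has measure $\Omega(1)$.

Remove from these $M+1$ regions the points where some $|g_j|\le2\varepsilon$. Choose $\varepsilon\in(0,1)$ so small that each region keeps half its measure. Call the trimmed caps $C_1,\dots,C_M$ and the trimmed central region $C_0$. Then
$$\mu:=M\min_{i\ge1}\pi(C_i)\ \ge\ c_2M^{-2/(d-2)}$$
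for a constant $c_2>0$.

Take the utilities $f_0=0$ and $f_i=\varepsilon^ig_i$ for $1\le i\le M$. Pad the dataset to size $n$ with distinct constant utilities below all of these.

Say that $\{p_i,p_j\}$ has *type $i$* if $1\le i\le M$ and either $j=0$ or $i<j\le M$. On the trimmed regions, $|f_j|\le2\varepsilon^{i+1}<|f_i|$ for such a pair, so the sign of $g_i$ decides it. Consequently:

- All users in $C_0$ have the same ranking, with top-1 point $p_0$.
- All users in $C_i$ have top-1 point $p_i$, and they disagree with $C_0$ only on pairs of type $i$.

Since $\delta\le\pi(C_0)/2$, the algorithm outputs $p_0$ on $C_0$ with probability at least $1/2$. Let $t$ be its expected number of questions on $C_0$, and let $t_i$ count those of type $i$. Then $\sum_it_i\le t$. By (2), the algorithm outputs $p_0$ on $C_i$ with probability at least $e^{-2\kappa t_i}/4$. Convexity gives
$$\delta\ \ge\ \frac\mu4e^{-2\kappa t/M},\qquad\text{so}\qquad t\ \ge\ \frac M{2\kappa}\ln\Big(\frac{c_2}4\Big(\frac mM\Big)^{2/(d-2)}\Big).$$

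Take $M=\min\{n-1,\lfloor c_3m\rfloor\}$. For a sufficiently small constant $c_3$, the logarithm is $\Omega(\log(2m/M))$. Since $\delta$ is small, $M\ge1$ and $M=\Theta(\min\{m,n\})$. Therefore $t=\Omega(V)$, and the cost is at least $\pi(C_0)t=\Omega(V)$. □

### A.3 Proof of Theorem 2

Fix a cell $R$, and let $t_e$ be the expected number of times a user in $R$ is asked the pair $e$. Let $R'$ have a different top-1 point. Apply (2) to the event that the top-1 point of $R$ is returned. Since $\delta\le1/4$,
$$\kappa\sum_{e:\ R\text{ and }R'\text{ disagree on }e}t_e\ \ge\ \tfrac34\ln(1/\delta)-\ln2\ \ge\ \tfrac14\ln(1/\delta).$$
Hence $\sum_et_e\ge F(R)\ln(1/\delta)/(4\kappa)$. Averaging over $R$ finishes the proof. □

### A.4 Proof of Lemma 1

We work with closures. Choose coordinates with $B\subseteq Q\subseteq kB$, and write
$$Q=K\cap\{x:a_e\cdot x\le1\text{ for all }e\in G\}.$$
The polar body is $Q^\circ=\mathrm{conv}(K^\circ\cup\{a_e:e\in G\})$, and $B/k\subseteq Q^\circ\subseteq B$.

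Let $\eta=\gamma/(2k^2)$. Take a polytope $P\subseteq Q^\circ$ with $O(\eta^{-(k-1)/2})$ vertices such that $Q^\circ\subseteq P+\eta B$. Since $B\subseteq kQ^\circ$, comparing support functions gives $P\supseteq(1-k\eta)Q^\circ$.

By Carathéodory's theorem, each vertex of $P$ is a convex combination of at most $k+1$ points of $K^\circ\cup\{a_e\}$. Let $S$ consist of the pairs whose vectors $a_e$ are used. Then $|S|=O(\gamma^{-(d-2)/2})$.

The polar of the $S$-cell containing $Q$ contains $P$. That $S$-cell therefore lies in $(1-k\eta)^{-1}Q$, and its measure is at most
$$(1-k\eta)^{-k}\pi(Q)\le(1-\gamma/2)^{-1}\pi(Q)\le(1+\gamma)\pi(Q).\qquad\square$$

### A.5 Proof of Lemma 4

**Part (a).** After $R$ is rejected by an alarm on $e$, all cells that agree with $R$ on $e$ have weight zero. So $R$ is never central again.

**Part (b).** Let $b=\max_Rb(R)$. By (a), there are at most $N(s+b)$ checks. By Lemma 3, each is a mishap with conditional probability at most $\rho^L$. Choose the least $L\ge2$ with
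$$N^2(s+b)(L+b)\rho^L\le\delta/2.\tag{3}$$
Then $L=O(\log(n/\delta))$, and (b) follows.

**Part (c).** Stop the process when the algorithm returns or has its first mishap, and regard $Z$ as unchanged by that last iteration. Until then $w(R^*)>0$.

Call an iteration *inside* if $u\in\widehat R$ and *outside* otherwise. Call it *productive* if it is an outside Conjecture Phase, or a verification that ends in an alarm without a mishap.

By Lemma 2 and Jensen's inequality, an outside Conjecture Phase lowers $\ln Z$ by at least $\alpha$ in expectation. An inside one does not raise it in expectation. A productive verification removes at least $1/d$ of the weight and leaves $w(R^*)$ unchanged, so it lowers $\ln Z$ by at least $1/d\ge\alpha$.

Thus $\ln Z$, plus $\alpha$ times the number of productive iterations so far, is a supermartingale starting at $\ln N$. Since $\ln Z\ge0$, the expected number of productive iterations is at most $(\ln N)/\alpha$. Every verification but the last is productive, which proves (c).

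**Cost of one verification.** By Lemma 3, the checks on which $u$ agrees with $R$ take at most $(sL+b(R))/(1-2\theta)$ questions in expectation. Any other check takes at most $L/(1-2\theta)$ questions in expectation and ends the verification with probability at least $1-\rho$. The expected number of those checks is therefore at most $1/(1-\rho)$. So a verification takes $O(L+b(R))$ questions in expectation.

**Cost after a mishap.** At most $N$ verifications remain, and each is preceded by fewer than $L$ Conjecture Phases in expectation. So $O(N(L+b))$ further questions are expected. By (3), this contributes $O(1)$ to the total expectation.

**Cost of the stopped process.** Each iteration is a verification with probability $1/L$, independently of the past and of the chosen cell.

There are at most $(\ln N)/\alpha$ outside Conjecture Phases in expectation, and hence at most $(\ln N)/(\alpha(L-1))$ outside verifications in expectation. An outside verification ends, or has a mishap, within the checks of $S(R,1)$. These take $O(L)$ questions in expectation. So outside iterations contribute $O(\log n)$.

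By (a), each cell $R$ with $u\in\widehat R$ has at most one verification. The expected number of inside iterations is $L$ times the expected number of inside verifications. The expected total for the user $u$ is therefore
$$O\Big(\log n+\sum_{R:\,u\in\widehat R}\big(L+b(R)\big)\Big).$$
Averaging over $u$ and using $\pi(\widehat R)\le2\pi(R)$ gives the stated cost. □

### A.6 Proof of Theorem 3

**Cost.** Put $a=(d-2)/2\ge1/2$. We have $|S_j|=O(2^{ja})$ for all $j\le I$, so
$$b(R)=O\Big(\sum_{j=1}^I2^{ja}(J-j+1)\Big)=O\big(2^{Ia}(J-I+1)\big).$$
Here $2^{Ja}=\Theta(m)$ and $2^{Ia}=\Theta(\min\{m,n\})$, so $b(R)=O(V)$. Also $\log(1/\delta)=O(V)$. Lemma 4 now gives the cost.

**Correctness.** Without a mishap, a wrong output is a cell $R$ with $u\in\widehat R\setminus R$ whose checklist passes. Fix $R$, and classify such users by the least $j\ge1$ for which they disagree with $R$ on a pair of $S_j$.

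The users of class $j$ agree with $R$ on $S_{j-1}$ and lie outside $R$. They therefore have measure at most $2^{1-j}\pi(R)$. For each of them, the checklist passes with probability at most $\rho^{r_j}\le4^{-(J-j+1)}$.

If $I=J$, the users in no class have measure at most $2^{-J}\pi(R)$. If $I<J$, there are none, because $S_I$ determines the ranking.

Each cell is verified at most once. Summing over $R$, the failure probability is at most
$$\frac\delta2+2^{-J}+\sum_{j=1}^I2^{1-j}4^{-(J-j+1)}\ \le\ \frac\delta2+2^{1-J}\ \le\ \delta.\qquad\square$$

### A.7 Proof of Theorem 4

If all cells have the same top-1 point, return it without asking anything. Otherwise $F(R)\ge1$ for all $R$. Run Shell-Search with sampled checklists and return the top-1 point of the output cell.

We have $b(R)=O(F(R)\ell)$ and $\ell=\Theta(\log((\log n)/\delta))$. Lemma 4 gives the stated cost, because $F(D)\ell$ absorbs the term $\log(1/\delta)$.

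Fix a user, and suppose that a cell $R$ with the wrong top-1 point is being verified. By feasibility of $y$, the user disagrees with $R$ on each sampled pair with probability at least $1/F(R)$. A check on such a pair passes with probability at most $\rho$. So the checklist passes with probability at most
$$\Big(1-\frac{1-\rho}{F(R)}\Big)^{F(R)\ell/(1-\rho)}\le e^{-\ell}.$$
By Lemma 4(b) and (c), the failure probability is at most $\delta/2+e^{-\ell}(1+(\ln N)/\alpha)=\delta$.

If $\delta\le1/\log n$, then $\log((\log n)/\delta)\le2\log(1/\delta)$. Theorem 2 gives the last claim. □

### A.8 Proof of Lemma 5

For a region $Q$ and a pair $e$, let $h(Q,e)$ be the measure of the smaller of the two parts into which $e$ splits $Q$. It is zero if $e$ does not split $Q$. Let $\Gamma_e$ be the sum of $h(Q,e)$ over all $(G\setminus\{e\})$-cells $Q$.

**Step 1: for every $G$, $\sum_{e\in G}\Gamma_e\le s+1$.** Each nonzero term in this double sum equals $\min\{\pi(Q),\pi(Q')\}$ for two $G$-cells $Q,Q'$ that disagree only on $e$.

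Fix a $G$-cell $Q$ and consider the terms that involve it. Those with $e\in S(Q,1)$ sum to at most $s\pi(Q)$. In the others, the cells $Q'$ are distinct and lie in $\widehat Q\setminus Q$, so these terms sum to at most $\pi(Q)$. Summing over $Q$ proves the claim.

Since $\Gamma_e$ is independent of whether $e\in G$,
$$\mathbb E\sum_{e\notin G}\Gamma_e=\frac{1-\sigma}{\sigma}\,\mathbb E\sum_{e\in G}\Gamma_e\le\frac{s+1}\sigma.\tag{4}$$

**Step 2: few hyperplanes cut deeply into the user's $G$-cell.** Let $\eta=\gamma/(3k)$. For each $G$-cell $Q$, choose coordinates in which its closure lies between $B$ and $kB$, and let $Q^-=(1-\eta)Q$. Then $\pi(Q^-)\ge(1-\gamma/3)\pi(Q)$.

Every point of $Q^-$ is the center of a ball of radius $\eta$ in the closure of $Q$. So if the hyperplane of a pair $e$ meets $Q^-$, then $e\notin G$ and
$$h(Q,e)\ge\varepsilon\,\pi(Q),\qquad\text{where }\varepsilon=\tfrac12(\eta/k)^k.$$

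Let $X(Q)$ be the number of such pairs. By (4), the $G$-cell $Q$ of $u$ satisfies $\mathbb E\,X(Q)\le(s+1)/(\varepsilon\sigma)$. Put $\Lambda=3(s+1)/(\gamma\varepsilon\sigma)$. By Markov's inequality, $X(Q)>\Lambda$ has probability at most $\gamma/3$.

**Step 3: counting cells.** If $X(Q)\le\Lambda$, at most $(\Lambda+1)^k$ cells meet $Q^-$. Among them, those of measure below $\gamma\pi(Q)/(3(\Lambda+1)^k)$ have total measure at most $\gamma\pi(Q)/3$.

We have found three exceptional events: $u\notin Q^-$; $X(Q)>\Lambda$; and $u$ lies in one of these small cells. Each has probability at most $\gamma/3$. Outside them,
$$\frac{\pi(R^*)}{\pi(Q)}\ge\frac{\gamma}{3(\Lambda+1)^k}\ge(\gamma\sigma)^C$$
for a suitable $C=C(d)$. The constant factors are absorbed because $\gamma\sigma\le1/2$. □

### A.9 Proof of Lemma 6

Condition on $u$, on all groups, and on the history before the stage, and suppose $w(R^*)\ge1/Z_0$. The groups are disjoint, so no pair is asked twice. Each answer is therefore wrong with conditional probability at most $\theta$, and Lemma 2 applies.

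Let $Y$ count the steps so far in which $u$ is outside the $\gamma$-shell of $Q_t$. In such a step, $u$ disagrees with the central cell on a pair that is asked. So $Z(1-\alpha)^{-Y}$ is a supermartingale that starts at a value of at most $Z_0$. Since $Z\ge1$, at the end of the stage
$$\Pr[Y>T/4]\le Z_0e^{-\alpha T/4}\le\gamma.$$

Now drop the conditioning. Call $G_t$ *unlucky* if either of the following holds:

- $u$ lies in the $\gamma$-shell of a $G_t$-cell other than its own;
- the conclusion of Lemma 5 fails for $G_t$, with $\sigma=\gamma/T$.

By (1) and Lemma 5, each group is unlucky with probability at most $2\gamma$. By Markov's inequality, the probability that more than $T/4$ groups are unlucky is at most $8\gamma$.

If $Y\le T/4$ and at most $T/4$ groups are unlucky, then at least $T/2$ steps satisfy both $u\in Q_t$ and $\pi(R^*)/\pi(Q_t)\ge(\gamma^2/T)^C$. In these steps $R^*\subseteq Q_t$, so $w'(R^*)\ge1/Z_1$. □

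### A.10 Proof of Theorem 5

**Schedule.** The first stage starts from $w=1/N$ and uses
$$\gamma_0=\delta/18,\qquad T_0=\lceil(4/\alpha)\ln(N/\gamma_0)\rceil=O(\log(n/\delta)).$$
Let $\tau=\lceil\log(1/\delta)\rceil$, and let $H\ge1$ be the least integer with $2^H\tau\ge\log T_0$. We then run stages $j=H,H-1,\dots,1$, in that order, with
$$\gamma_j=2^{-j}\gamma_0,\qquad T_j=A\,2^j\tau,$$
where $A\ge2$ is an integer constant. Each stage receives the output of the preceding one. A pair joins some group with probability $\sum_{j=0}^H\gamma_j\le\delta/9<1$, so the groups are well defined.

**Correctness.** Write $W_j=2(T_j/\gamma_j^2)^C$. We apply Lemma 6 with $Z_0=N$ in the first stage, with $Z_0=W_0$ in stage $H$, and with $Z_0=W_{j+1}$ in stage $j<H$.

The hypothesis of the lemma holds in the first stage by the choice of $T_0$. For the other stages,
$$\ln(W_0/\gamma_H)=O(\log T_0+H+\tau)=O(2^H\tau),$$
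$$\ln(W_{j+1}/\gamma_j)=O(\log A+j+\tau)=O(2^j\tau\log A).$$
So the hypothesis holds in every stage once $A$ is a large enough constant.

By a union bound, the final weight of $R^*$ is at least $1/W_1$, except with probability $9\sum_{j=0}^H\gamma_j\le\delta$. Return all cells whose final weight is at least $1/W_1$. The weights sum to 1, so there are at most $W_1=\delta^{-O(1)}$ of them.

**Number of questions.** By Lemma 1, stage $j$ asks $O(m\,2^{j(d-2)/2}T_j)$ questions. The total is
$$O\big(mT_0+m\,2^{Hd/2}\tau\big).$$
If $H=1$, then $2^{Hd/2}\tau=O(\tau)=O(T_0)$. If $H>1$, then $2^H\tau<2\log T_0$, so $2^{Hd/2}\tau\le(2\log T_0)^{d/2}=O(T_0)$. In both cases the total is $O(m\log(n/\delta))$. □
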